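\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cff}{\mathcal F}
\newcommand{\cee}{\mathcal E}
\newcommand{\1}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\allowdisplaybreaks

\begin{document}
\title[Best constants in maximal inequalities]{On the best constants in maximal inequalities for adapted processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $(X_t)_{t\in[0,\tau]}$ be an adapted integrable process with right-continuous paths and left limits in a metric space with measurable distance $d$. We study the best universal constant $C_m$ in L\^e's probabilistic Fefferman--Stein inequality
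\[
\Big\|\sup_{t\le\tau}d(X_0,X_t)\Big\|_m\le C_m\Big\|\sup_{t\le\tau}\E\big(d(X_{t-},X_\tau)\,|\,\cff_t\big)\Big\|_m .
\]
We prove that $|C_m-m/\log2+1/2|\le 9/m$ for $m\ge2$ and that $2\le C_m\le7$ for $0<m\le2$. The previous upper bound behaves like $2em$ at infinity and like $2e/m$ at zero. For every $m\in(1,\infty)$ we find the exact constant in a stronger inequality of Garsia--Stroock type, and we show that L\^e's constant in the reverse inequality is optimal. We also determine the largest possible tail of the self-normalized maximum.
\end{abstract}
\maketitle

\section{Introduction and main results}

The classical maximal inequalities of probability theory rest on a martingale structure. L\^e \cite{Le1} showed that the maximum of an arbitrary adapted integrable process is still comparable in $L^m$, $1<m<\infty$, to the maximum of its conditional mean oscillations. This note is about the constants in that comparison.

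We work on a probability space with a filtration $\{\cff_t\}$ satisfying the usual conditions. We write $\E_S$ for the conditional expectation given $\cff_S$, and $\|\cdot\|_m=(\E|\cdot|^m)^{1/m}$ for $0<m<\infty$. Throughout, $(\cee,d)$ is a metric space whose distance is measurable for the product of the Borel $\sigma$-fields, which is automatic if $\cee$ is separable. The process $(X_t)_{t\in[0,\tau]}$ takes values in $\cee$. It is adapted, right-continuous with left limits (RCLL), and integrable in the sense that $\E d(x,X_t)<\infty$ for all $x$ and $t$. We set $X_{0-}=X_0$.

By \cite[Lemma 2.2]{Le2}, there are finite optional processes $a,b$ such that
\[
a_S=\E_Sd(X_{S-},X_\tau),\qquad b_S=\E_Sd(X_S,X_\tau)
\]
for all stopping times $S\le\tau$. Moreover, $b$ is RCLL, $b_\tau=0$, and $a$ has left and right limits with $a_{t+}=b_t$ for $t<\tau$. (For separable $\cee$, take a version of $\E_td(x,X_\tau)$ that is RCLL in $t$ and $1$-Lipschitz in $x$, and substitute $X_{t-}$ or $X_t$ for $x$.) Put
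\[
X^*=\sup_{t\le\tau}d(X_0,X_t),\qquad X^\sharp=\sup_{t\le\tau}a_t,\qquad H_t=\sup_{s\le t}\max(a_s,b_s).
\]
Then $H$ is finite, adapted, nondecreasing and right-continuous, and $H_\tau=X^\sharp$.

Let $C_m$ be the least constant such that
\begin{equation}\label{FS}
\|X^*\|_m\le C_m\|X^\sharp\|_m
\end{equation}
for all filtered spaces, all $\tau$, all $\cee$ and all $X$ as above. Define $c_m$ by $(c_m)^m=m(1+1/m)^{(m+1)^2}$. For $m>1$, Theorem 1.1 of \cite{Le1} gives $C_m\le2c_mm^2/(m-1)$ and the reverse estimate
\begin{equation}\label{reverse}
\|X^\sharp\|_m\le\frac{2m-1}{m-1}\|X^*\|_m .
\end{equation}
The revised version \cite{Le2} proves $C_m\le2c_mm$ for all $m>0$. This is the best bound we know of. It is asymptotic to $2em$ as $m\to\infty$ and to $2e/m$ as $m\to0$.

Our main result determines $C_m$ up to an additive error that vanishes as $m\to\infty$, and shows that $C_m$ stays bounded as $m\to0$. For $m>1$, set
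\[
K_m=\frac{m}{(m-1)\big(1-2^{-1/(m-1)}\big)} .
\]

\begin{theorem}\label{thm.main}
\textup{(i)} For every $m\ge2$,
\begin{equation}\label{twosided}
\frac1{2^{1/m}-1}-(2^{1/m}-1)\le C_m\le K_m-1+\frac{e^2}m .
\end{equation}
Consequently,
\begin{equation}\label{asymp}
\frac m{\log2}-\frac12-\frac1m\le C_m\le\frac m{\log2}-\frac12+\frac9m .
\end{equation}

\textup{(ii)} For every $m\in(0,2]$, we have $2\le C_m\le\min\{7,\sqrt{24/m}\}$.

\textup{(iii)} For every $m\in(1,\infty)$, the constant in \eqref{reverse} is optimal.

All the lower bounds hold already for real valued processes.
\end{theorem}

We do not determine the exact value of $C_m$ for a fixed $m$. We do obtain the exact constant when the oscillations are dominated only in conditional mean.

\begin{theorem}\label{thm.dom}
Let $m\in(1,\infty)$ and let $\gamma$ be a nonnegative random variable such that
\begin{equation}\label{dom}
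\E_Sd(X_{S-},X_\tau)\le\E_S\gamma\quad\text{for all stopping times }S\le\tau .
\end{equation}
Then $\|X^*\|_m\le K_m\|\gamma\|_m$. For each $m$ the constant $K_m$ is optimal, even for real valued processes.
\end{theorem}

The choice $\gamma=X^\sharp$ satisfies \eqref{dom}, so $C_m\le K_m$. The two problems nevertheless have different answers: the proof of \eqref{asymp} shows that $K_m-C_m\to1$ as $m\to\infty$.

L\^e's theorem also contains self-normalized estimates. In the form given in \cite{Le2}, they concern
\[
W=\sup_{t\le\tau}\frac{d(X_0,X_t)}{H_t}\qquad(0/0:=0),
\]
and they give $\|W\|_m\le2c_mm$ and a bound on $\E e^{\mu W}$ for $\mu<1/(2e)$. The next result gives the optimal tail bound.

\begin{theorem}\label{thm.tail}
Let $\lambda=k+s$, where $k\ge2$ is an integer and $0\le s<1$. Then
\begin{equation}\label{tail}
\PP(W\ge\lambda)\le\frac{2^{2-k}}{1+s},
\end{equation}
and for each such $\lambda$ some real valued process gives equality. In particular, for $m\ge1$ and $0\le\mu<\log2$,
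\begin{equation}\label{expo}
\|W\|_m\le2+\frac{\Gamma(m+1)^{1/m}}{\log2},\qquad
\E e^{\mu W}\le\frac{e^{2\mu}\log2}{\log2-\mu}.
\end{equation}
The exponential moment can be infinite at $\mu=\log2$.
\end{theorem}

The proofs start from one observation. When $d(X_0,X_\cdot)$ first crosses a level $u$, the conditional mean distance from $d(X_0,X_\tau)$ to $u$ is at most the current value $h_u$ of $H$. We integrate this estimate over $u$. For Theorem~\ref{thm.dom}, the integrator is $u^{m-1}$. For the term $-1/2$ in \eqref{asymp} we use a random integrator, essentially $(u+h_u)^{m-1}$, and the main work is to control the effect of its jumps. The upper bounds are proved in Section~\ref{sec.proofs} and the lower bounds in Section~\ref{sec.opt}. Section~\ref{sec.mart} treats discrete time and shows that the coefficient $1/\log2$ cannot be lowered even for martingales.

\medskip
\textit{Relation to previous works.}
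Inequality \eqref{FS} is modelled on the sharp function estimate of Fefferman and Stein \cite{FS}. Its martingale case, and hypotheses of the type \eqref{dom}, go back to Garsia \cite{Ga} and Stroock \cite{St}. Weighted BMO processes were studied by Geiss \cite{Ge}. L\^e derives \eqref{FS} from a John--Nirenberg inequality for such processes, which he proves by a good-$\lambda$ argument.

Sharp John--Nirenberg constants are known for functions on an interval (Korenovskii \cite{Ko}, Lerner \cite{Ler}) and for continuous martingales with the quadratic BMO norm (Os\k{e}kowski \cite{Os}). The paper \cite{Le2} obtains the optimal threshold $1/e$ for a different, weighted modulus of oscillation. It also has an appendix on sharp thresholds for continuous unweighted BMO processes under additional hypotheses. The point of Theorem~\ref{thm.tail} is the random normalizer $H$, and we claim no priority for the case of a constant normalizer.

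Several tools below are borrowed. Integrating over first passage levels is the idea of the Garsia--Neveu lemma for increasing processes. Deducing a maximal inequality from a deterministic one is in the spirit of \cite{ABPST}. Inequality \eqref{burk} is Burkholder's majorization \cite{Bu} with a different parameter. The extrapolation to $m<2$ is Lenglart's argument \cite{Len}, and our examples adapt the processes of Dubins and Gilat \cite{DG}.

\section{Proofs of main results}\label{sec.proofs}

Write $Y_t=d(X_0,X_t)$ and $\xi=Y_\tau$. For $u\ge0$, let
\[
T_u=\tau\wedge\inf\{t\in[0,\tau]:Y_t>u\}.
\]

\begin{lemma}\label{lem.cross}
Let $S\le\tau$ be a stopping time and let $y$ be $\cff_S$-measurable. Then $\E_S|\xi-y|\le\max(a_S,b_S)$ on $\{Y_{S-}\le y\le Y_S\}$. In particular, for $u\ge0$,
\begin{equation}\label{cross}
\E_{T_u}|\xi-u|\le\max(a_{T_u},b_{T_u})\le H_{T_u}\quad\text{on the event }\{X^*>u\}\in\cff_{T_u}.
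\end{equation}
\end{lemma}
\begin{proof}
On the given event, $y=\vartheta Y_{S-}+(1-\vartheta)Y_S$ for an $\cff_S$-measurable $\vartheta\in[0,1]$. Hence
\[
|\xi-y|\le\vartheta\,d(X_{S-},X_\tau)+(1-\vartheta)\,d(X_S,X_\tau),
\]
and we apply $\E_S$. On $\{X^*>u\}$, right-continuity gives $Y_{T_u-}\le u\le Y_{T_u}$.
\end{proof}

For $m>1$ we abbreviate $n=m-1$, $\theta=2^{-1/n}$ and $K=K_m$. For $w>0$, the measure $\mathrm d(v^n)$ gives mass $w^n/2$ to each of $(0,\theta w)$ and $(\theta w,w)$. Since $2\theta^m=\theta$, it follows that for every $x\in\R$,
\begin{equation}\label{median}
\int_0^{\theta w}(x-v)\dd(v^n)+\int_{\theta w}^w(v-x)\dd(v^n)=\frac nm(1-2\theta^m)w^m=\frac{w^m}K .
\end{equation}

\begin{proof}[\bf Proof of the inequality in Theorem~\ref{thm.dom}]
We may assume $\gamma\in L^m$. Applying \eqref{dom} at $(S+\delta)\wedge\tau$ and letting $\delta\downarrow0$ gives $b_S\le\E_S\gamma$ on $\{S<\tau\}$. On $\{S=\tau\}$ this is trivial. By \eqref{cross},
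\[
\E\big[|\xi-u|;X^*>u\big]\le\E[\gamma;X^*>u].
\]
Fix $J>0$, put $Z=X^*\wedge J$, and integrate against $\mathrm d(u^n)$ over $(0,J)$. By \eqref{median} and H\"older's inequality,
\[
K^{-1}\E Z^m\le\E\int_0^Z|\xi-u|\dd(u^n)\le\E[\gamma Z^n]\le\|\gamma\|_m\|Z\|_m^{n}.
\]
Thus $\|Z\|_m\le K\|\gamma\|_m$, and we let $J\to\infty$.
\end{proof}

We now prepare the proof of Theorem~\ref{thm.main}. For $m\ge2$ we have
\begin{equation}\label{Kbig}
K\ge m\quad\text{and}\quad K\ge4 .
\end{equation}
The first bound holds because $n(1-\theta)\le\log2$. For the second, put $y=1/n\le1$. Then $1/K=(1-2^{-y})/(1+y)$ and $2^{-y}=\frac12\,2^{1-y}\ge(3-y)/4$. Define
\begin{gather*}
B=K-1,\qquad A=(K/B)^n,\qquad\kappa=\frac{m-2}{mK},\qquad\sigma=\frac\kappa{1-\kappa},\\
e_m=\Big(\frac m{m-2}\Big)^{m-2}\le e^2,\qquad D_m=\big(B^m+e_mB^n\big)^{1/m},
\end{gather*}
with $e_2=1$. The following deterministic estimate is the key step.

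\begin{lemma}\label{lem.path}
Let $m\ge2$ and $z>0$, and let $h:[0,z)\to[0,\bar h]$ be nondecreasing and right-continuous, with $\bar h<\infty$. Put $w_u=u+\max(h_u,\sigma u)$, and let $\Lambda$ be the measure on $[0,z)$ with $\Lambda([0,u])=w_u^n$. Then for every $x\in\R$,
\begin{equation}\label{path}
A\big(z^m-D_m^m\bar h^m\big)\le mK\int_{[0,z)}\big(|x-u|-h_u\big)\,\Lambda(\mathrm du).
\end{equation}
\end{lemma}
\begin{proof}
We may assume $\bar h=h_{z-}$. Put $g=\max(\bar h,\sigma z)$, $w=z+g=w_{z-}$ and $w_{0-}=0$. Let $I$ denote the integral in \eqref{path}.

\emph{Step 1: change of variable.} For $v\in(0,w)$, define
\[
u(v)=\inf\{u:w_u>v\},\qquad\eta(v)=v-u(v),\qquad\omega(v)=w_{u(v)}-v .
\]
Then $\Lambda$ is the image of $\mathrm d(v^n)$ under $u(\cdot)$, and $w_{u(v)-}\le v\le w_{u(v)}$. Hence $\omega\ge0$ and $\sigma u(v)\le\eta(v)\le\eta(v)+\omega(v)\le g$. The inequality $\sigma u(v)\le\eta(v)$ can be rewritten as
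\begin{equation}\label{floor}
\kappa v\le\eta(v).
\end{equation}
Since $w_u-u$ is nondecreasing, both $u(\cdot)$ and $\eta$ are nondecreasing and $1$-Lipschitz.

Using $h_{u(v)}\le\eta(v)+\omega(v)\le g$, we get
\[
|x-u(v)|-h_{u(v)}\ge\max\{x-v-\omega(v),\ v-x-2g\}.
\]
We use the first expression for $v\le\theta w$ and the second for $v>\theta w$. By \eqref{median},
\[
I\ge\frac{w^m}K-gw^n-\int_0^w\omega(v)\dd(v^n).
\]

\emph{Step 2: the jumps.} If $\omega(v)>0$, then $u(\cdot)$ is constant on $[v,w_{u(v)})$, so the right derivative of $\eta$ at $v$ equals $1$. Therefore $\omega\le(g-\eta)\eta'$ almost everywhere. By \eqref{floor}, $v^{m-2}\le e_mK^{m-2}\eta(v)^{m-2}$ for $m>2$, and this is trivial for $m=2$. Thus
\[
\int_0^w\omega(v)\dd(v^n)\le ne_mK^{m-2}\int_0^g(g-s)s^{m-2}\dd s=\frac{e_mK^{m-2}g^m}m .
\]
Together with Step 1, this gives
\begin{equation}\label{step2}
mKI\ge mw^n(w-Kg)-e_mK^ng^m .
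\end{equation}
It remains to show that the right side of \eqref{step2} is at least the left side of \eqref{path}. Both are homogeneous of degree $m$ in $(z,\bar h)$, so we take $w=1$.

\emph{Step 3: the case $g=\bar h$.} Since $K^n=AB^n$, it suffices to prove
\begin{equation}\label{burk}
f(s):=m(1-Ks)-A\big((1-s)^m-B^ms^m\big)\ge0,\qquad0\le s\le1 .
\end{equation}
Substitution shows that $f(1/K)=f'(1/K)=0$. The function
\[
f''(s)=Amn\big(B^ms^{m-2}-(1-s)^{m-2}\big)
\]
is nondecreasing, and it is positive at $1/K$ because $B>1$. So for some $s_0\in[0,1/K)$, $f$ is concave on $[0,s_0]$, and convex and nonnegative on $[s_0,1]$. We only need $f(0)=m-A\ge0$. By \eqref{Kbig}, $B\ge n$. Also $(n-1)\log(1+1/n)\le1-1/n\le\log n$. Hence $A\le(1+1/n)^n\le n+1=m$.

\emph{Step 4: the case $g=\sigma z>\bar h$.} Here $m>2$, $g=\kappa$ and $z=1-\kappa$. The right side of \eqref{step2} equals $2-K\kappa^2$, which is at least $2-1/K\ge7/4$. On the other hand, by \eqref{Kbig},
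\[
Az^m\le\exp\Big(\frac{m-1}{K-1}-\frac{m-2}K\Big)=\exp\Big(\frac{K+m-2}{K(K-1)}\Big)\le e^{2/K}\le e^{1/2}<\frac74 .\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of the upper bounds in Theorem~\ref{thm.main}]
We first show that for $m\ge2$ and $\lambda\in(0,\infty)$,
\begin{equation}\label{local}
\E\big[(X^*)^m;X^\sharp<\lambda\big]\le D_m^m\,\E(X^\sharp\wedge\lambda)^m .
\end{equation}
Fix $\delta>0$ and an integer $J\ge1$. For $0\le j<J$, put
\[
h_u=H_{T_{j\delta}}+\delta\quad\text{for }u\in[j\delta,(j+1)\delta),\qquad
E_j=\{X^*>j\delta,\ h_{j\delta}\le\lambda\}.
\]
The events $E_j$ decrease with $j$, and $E_j\in\cff_{T_{j\delta}}$. Let $z=\delta\sum_{j<J}\1_{E_j}$ and $\bar h=(X^\sharp+\delta)\wedge\lambda$, so that $h\le\bar h$ on $[0,z)$. With $w_u$ as in Lemma~\ref{lem.path} and $w_{0-}=0$, the random variable
\[
\Lambda_j=w_{(j+1)\delta-}^n-w_{j\delta-}^n
\]
is nonnegative, $\cff_{T_{j\delta}}$-measurable and bounded on $E_j$. Lemma~\ref{lem.path} with $x=\xi$ gives
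\[
A\big(z^m-D_m^m\bar h^m\big)\le mK\sum_{j<J}\1_{E_j}\Lambda_j\big(|\xi-j\delta|-H_{T_{j\delta}}\big),
\]
which also holds trivially when $z=0$. Each summand is integrable and has nonpositive mean by \eqref{cross}. Hence $\E z^m\le D_m^m\E\bar h^m$. On $\{X^\sharp+\delta\le\lambda\}$ we have $z\ge X^*\wedge J\delta$. Letting $J\to\infty$ and then $\delta\downarrow0$ proves \eqref{local}.

\emph{The range $m\ge2$.} Let $\lambda\to\infty$ in \eqref{local}. By Bernoulli's inequality,
\[
C_m\le D_m\le B+e_m/m,
\]
which gives the upper bound in \eqref{twosided}. The elementary inequalities $1/x\le\coth x\le1/x+x/3$ yield
\begin{equation}\label{coth}
\frac1y+\frac12\le\frac1{1-e^{-y}}\le\frac1y+\frac12+\frac y{12},\qquad y>0 .
\end{equation}
Taking $y=(\log2)/n$ and using $n\ge m/2$, we obtain
\[
K_m\le\frac m{\log2}+\frac12+\frac1{2n}+\frac{m\log2}{12n^2}\le\frac m{\log2}+\frac12+\frac5{4m}.
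\]
Since $e^2+5/4<9$, the upper bound in \eqref{asymp} follows.

\emph{The range $m<2$.} We have $K_2=4$ and $D_2^2=12$. So \eqref{local} implies, for $q>0$,
\[
\E(X^*\wedge q\lambda)^2\le12\,\E(X^\sharp\wedge\lambda)^2+q^2\lambda^2\,\PP(X^\sharp\ge\lambda).
\]
Integrating against $\frac12m(2-m)\lambda^{m-3}\dd\lambda$ over $(0,\infty)$ gives
\[
q^{2-m}\,\E(X^*)^m\le\big(12+\tfrac12(2-m)q^2\big)\E(X^\sharp)^m .
\]
For $q^2=24/m$ the bracket equals $q^2$. Hence $C_m\le\sqrt{24/m}$, which is less than $7$ when $m\ge1/2$.

Finally, let $m\le1/2$. Let $M$ be the RCLL martingale $\E_t\xi$ and put $M^*=\sup_{t\le\tau}M_t$. From $Y_t\le M_t+b_t$ we get $X^*\le M^*+X^\sharp$. Since $M_0=a_0\le X^\sharp$, concavity of $x\mapsto x^m$ gives
\[
(X^*)^m\le(X^\sharp)^m+(M^*+M_0)^m-M_0^m .
\]
Doob's inequality $\PP(M^*>sM_0\,|\,\cff_0)\le1/s$ implies
\[
\E_0(M^*+M_0)^m\le L_m^mM_0^m,\quad\text{where}\quad L_m^m=\int_0^1(1+1/v)^m\dd v .
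\]
Using $M_0\le X^\sharp$ again, we find $\E(X^*)^m\le L_m^m\E(X^\sharp)^m$. Therefore
\[
C_m\le L_m\le L_{1/2}=\big(\sqrt2+\log(1+\sqrt2)\big)^2<6 .\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of the inequalities in Theorem~\ref{thm.tail}]
Fix $\varepsilon>0$. Let $R_t=Y_t/(\varepsilon+H_t)$ and $R^*=\sup_{t\le\tau}R_t$. For $u\ge0$, put
\[
S_u=\tau\wedge\inf\{t\in[0,\tau]:R_t>u\},\qquad g_u=\varepsilon+H_{S_u}.
\]
On $\{R^*>u\}\in\cff_{S_u}$ we have $Y_{S_u-}\le ug_u\le Y_{S_u}$. By Lemma~\ref{lem.cross}, $\E_{S_u}|\xi/g_u-u|\le1$ on this event.

We now replace the family $\xi/g_u$ by a single random variable. The map $u\mapsto\xi/g_u$ is nonincreasing. Let $\zeta=\inf\{u\ge0:\xi/g_u\le u\}$, so that $0\le\zeta\le\xi/\varepsilon$. By monotonicity, $\xi/g_u\ge\zeta$ for $u<\zeta$, and $\xi/g_u\le\zeta$ for $u>\zeta$. Thus $|\zeta-u|\le|\xi/g_u-u|$ for all $u\ge0$, and the variables
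\[
V_u=\1_{\{R^*>u\}}\big(|\zeta-u|-1\big)
\]
satisfy $\E V_u\le0$.

For every integer $j\ge0$ and every $x\in\R$,
\begin{equation}\label{double}
|x|+\sum_{i=1}^j2^{i-1}\big(|x-i|-1\big)\ge2^j(x-j)^+ .
\end{equation}
This follows by induction from $(x-j)^++|x-j-1|-1\ge2(x-j-1)^+$. Consider
\[
U=1+V_0+\sum_{i=1}^{k-2}2^{i-1}V_i+2^{k-2}V_\lambda .
\]
On $\{R^*\le\lambda\}$, \eqref{double} shows that $U\ge0$. On $\{R^*>\lambda\}$, it gives
\[
U\ge2^{k-2}\big((\zeta-k+2)+(\lambda-\zeta)-1\big)=2^{k-2}(1+s).
\]
Since $\E U\le1$, we get $\PP(R^*>\lambda)\le2^{2-k}/(1+s)$. As $\varepsilon\downarrow0$, $R^*$ increases to $W$. The bound is continuous in $\lambda\ge2$ and equals $1$ at $\lambda=2$, so \eqref{tail} follows.

Since $1+s\ge2^s$, we have $\PP(W\ge\lambda)\le2^{2-\lambda}$. So $W$ is stochastically dominated by $2$ plus an exponential variable of rate $\log2$. This gives \eqref{expo}.
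\end{proof}

\section{Optimality of the constants}\label{sec.opt}

One family of real valued processes gives the lower bounds for $m>1$. Take $\rho>1$ and $p\in(0,1)$ with $p\rho^m<1$. Let $N$ be a nonnegative integer valued random variable with $\PP(N\ge j)=p^j$, and put $Z=\rho^N\in L^m$. Choose times $0<t_0<s_0<t_1<s_1<\cdots$ increasing to $\tau$. We use the completed filtration that reveals at time $t_j$ whether $N\ge j$.

Given $\alpha\in[-1,1]$ and $\beta\in(0,1]$, define
\[
X_t=\begin{cases}
0,&t<t_0,\\
\rho^j,&t_j\le t<s_j,\quad j\le N,\\
\beta\rho^j,&s_j\le t<t_{j+1},\quad j\le N,\\
\alpha Z,&t_{N+1}\le t\le\tau .
\end{cases}
\]
This process is adapted and integrable, its paths are step functions, and $X^*=Z$. Put $\varphi(y)=\E|\alpha Z-y|$. Conditionally on $N\ge j$, the variable $Z/\rho^j$ has the law of $Z$. Hence
\begin{equation}\label{values}
a_t=\begin{cases}
\varphi(0),&t\le t_0,\\
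\rho^j\varphi(1),&t_j<t\le s_j,\quad j\le N,\\
\rho^j\varphi(\beta),&s_j<t<t_{j+1},\quad j\le N,\\
\rho^j\varphi(\beta/\rho),&t=t_j,\quad1\le j\le N,\\
|\beta-\alpha|Z,&t=t_{N+1},\\
0,&t>t_{N+1}.
\end{cases}
\end{equation}

\begin{proof}[\bf Lower bounds in Theorem~\ref{thm.main}(i) and (ii)]
Let $m\ge2$ and $r=2^{1/m}$. Take $p=1/2$, $1<\rho<r$, $\alpha=1/\rho$ and $\beta=1$. Then $\E Z=1/(2-\rho)$. The variable $\alpha Z$ equals $1/\rho$ with probability $1/2$ and is at least $1$ otherwise. So $\varphi$ is constant on $[1/\rho,1]$, with value
\[
\frac{\E Z-1}\rho=\frac{\rho-1}{\rho(2-\rho)}\ge\beta-\alpha .
\]
By \eqref{values},
\[
X^\sharp\le\varphi(0)+\frac{\rho-1}{\rho(2-\rho)}\,Z .
\]
As $\rho\uparrow r$, $\varphi(0)$ stays bounded and $\|Z\|_m\to\infty$. Therefore
\[
C_m\ge\frac{r(2-r)}{r-1}=\frac1{r-1}-(r-1).
\]
By \eqref{coth}, $1/(r-1)\ge m/\log2-1/2$. Also $r-1\le1/m$. This completes the proof of (i).

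For (ii), a deterministic step function with successive values $0,2,1$ has $X^*=2$ and $X^\sharp=1$.
\end{proof}

\begin{proof}[\bf Optimality in Theorem~\ref{thm.main}(iii) and Theorem~\ref{thm.dom}]
Take $p=\rho^{-q}$ with $q>m$, and let $\rho\downarrow1$ and $q\downarrow m$. For $y\ge1$,
\[
(\rho y)^{-q}\le\PP(Z>y)\le y^{-q}.
\]
So the variables $Z$ are uniformly integrable and converge in law to a variable $P$ with $\PP(P>y)=y^{-m}$ for $y\ge1$. Hence $\E Z\to m/(m-1)$ and $\|Z\|_m\to\infty$. Moreover, the $1$-Lipschitz functions $\varphi$ converge locally uniformly to $\varphi_0(y)=\E|\alpha P-y|$.

With $\alpha=-1$ and $\beta=1$, \eqref{values} gives $X^\sharp\ge(1+\E Z)X^*$. The factor tends to $(2m-1)/(m-1)$, which proves Theorem~\ref{thm.main}(iii).

Next take $\alpha=\theta=2^{-1/(m-1)}$ and $\beta=\theta^{1/m}$. Then $\beta$ is the median of $\theta P$, so
\[
\varphi_0(\beta)\le\varphi_0(1)=2\E(\theta P-1)^++1-\theta\,\E P=\frac{2\theta^m}{m-1}+1-\frac{\theta m}{m-1}=1-\theta .
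\]
By concavity, $\beta\le1-(1-\theta)/m$, so $0\le\beta-\theta\le1/K_m$. It follows that
\[
\ell:=\max\Big\{\beta-\theta,\ \frac{\max\{\varphi(1),\varphi(\beta),\varphi(\beta/\rho)\}}{\E Z}\Big\}\longrightarrow\frac1{K_m}.
\]
The martingale $\E_tZ$ equals $\rho^j\E Z$ on $[t_j,t_{j+1})$ for $j\le N$, and equals $Z$ from time $t_{N+1}$ on. So \eqref{values} shows that $\gamma=\varphi(0)+\ell Z$ satisfies \eqref{dom}. Since $\varphi(0)$ stays bounded, $\|X^*\|_m/\|\gamma\|_m\to K_m$.
\end{proof}

\begin{proof}[\bf Optimality in Theorem~\ref{thm.tail}]
Take $k-1$ independent coins. The first $k-2$ are fair, and the last shows heads with probability $1/(1+s)$. The following moves and tosses take place at distinct deterministic times, and the filtration is generated by the tosses.

Start at $X_0=0$. In round $j=1,\dots,k-1$, move to $j$ and then toss coin $j$. On tails, move to $j-1$ and stop. If all the coins show heads, move to $\lambda$, then to $\lambda-1$, and stop.

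Condition on the first $j$ coins showing heads, where $0\le j\le k-2$. Then $X_\tau\ge j$, and backward induction shows that $X_\tau$ has mean $j+1$. So $|X_\tau-j|$ has mean $1$. The mean of $|X_\tau-j-1|$ is twice the probability that the next coin shows tails, which is at most $1$. Until the next toss, $X$ and its left limits take only the values $j$ and $j+1$. From the last toss on, they stay within distance $1$ of $X_\tau$. Hence $H\equiv1$, and
\[
\PP(W\ge\lambda)=\PP(X^*\ge\lambda)=\frac{2^{2-k}}{1+s}.
\]

With infinitely many fair coins, tossed at times increasing to $\tau$, the same computation gives $H\equiv1$ and $\PP(W=j)=2^{-j}$ for $j\ge1$. Then $\E2^W=\infty$.
\end{proof}

\section{Inequalities for sequences and martingales}\label{sec.mart}

In discrete time, \cite[Theorem 1.2]{Le2} gives the next estimate with the constant $2c_mm$.

\begin{corollary}
Let $m\in(1,\infty)$ and let $(f_k)_{0\le k\le J}$ be an adapted integrable sequence in $\cee$. Then
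\[
\Big\|\max_{k\le J}d(f_0,f_k)\Big\|_m\le K_m\Big\|\max_{1\le k\le J}\E_kd(f_{k-1},f_J)\Big\|_m .
\]
No constant smaller than $(1-1/m)K_m$ works for all $J$, even for real valued martingales. The best constant in \eqref{FS} over real valued RCLL martingales is at least $(1-1/m)K_m-1$. So in both settings the best constant for martingales is $m/\log2+O(1)$ as $m\to\infty$.
\end{corollary}
\begin{proof}
Extend $f$ and the completed filtration to $[0,J]$ as right-continuous step functions. Let $\gamma=\max_{1\le k\le J}\E_kd(f_{k-1},f_J)$. For $k<J$,
\[
\E_kd(f_k,f_J)=\E_k\E_{k+1}d(f_k,f_J)\le\E_k\gamma .
\]
So $a_t\le\E_t\gamma$ for all $t$, and Theorem~\ref{thm.dom} gives the inequality.

For the lower bounds, let $\rho>1$ solve $\rho^m=\rho+1$, and let $\PP(N\ge j)=(1+\rho)^{-j}$. Put $f_k=\rho^k$ for $k\le N$ and $f_k=\rho^{N-1}$ for $k>N$. This is a martingale in its natural filtration. With $Z_J=\rho^{N\wedge J}$, we have $\max_{k\le J}|f_k-f_0|\ge Z_J-1$, and $\|Z_J\|_m\to\infty$ as $J\to\infty$.

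On $\{N\ge k\}$ we have $f_J\ge f_{k-1}$, so $\E_k|f_J-f_{k-1}|=(1-1/\rho)\rho^k$. This conditional expectation equals $(1-1/\rho)\rho^N$ on $\{N=k-1\}$ and vanishes on $\{N<k-1\}$. Hence $\gamma\le(1-1/\rho)Z_J$. Since $\rho^{m-1}<2$, the best discrete constant is at least
\[
\frac1{1-1/\rho}\ge\frac1{1-2^{-1/(m-1)}}=\Big(1-\frac1m\Big)K_m .
\]
The same formulas give $\E_k|f_J-f_k|\le(\rho-1)\rho^k\1_{\{N\ge k\}}$. So the step function extension of $f$ has $X^\sharp\le(\rho-1)Z_J$. The best constant in \eqref{FS} over martingales is therefore at least $1/(\rho-1)=(1-1/\rho)^{-1}-1$.
\end{proof}

\end{document}
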